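# A uniform bound on the support of least favourable priors for a bounded Negative Binomial mean under squared error loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a sample from a Negative Binomial distribution with known index and with mean θ ∈ [a, m]. We prove that, under squared error loss, the number of support points of a least favourable prior is bounded by a constant which depends on the index and the sample size, but not on a or m. The result holds for all Poisson mixtures with intensities θW_iG_i, where the G_i's are independent Gamma variables, W is an independent vector bounded away from 0 and ∞, and these mixing laws are known. A single finite-dimensional family of Bayes estimators therefore contains the exact minimax estimator for every interval. The constant is obtained by compactness and is not evaluated. In contrast, the support grows without bound for the Poisson model, for its uniform mixture, and for the Negative Binomial model when the loss is divided by (1+θ)^ω with 0 < ω < 2. We also obtain a finitely supported least favourable prior for a Gamma scale parameter in (0, m] under squared error loss.

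*MSC:* primary 62C20; 62C10; 62F10; 62F30

*Keywords:* Minimax estimation; Least favourable prior; Restricted parameter space; Negative Binomial distribution; Poisson mixtures; Complete monotonicity

## 1. Introduction

When a parameter is confined to a compact interval, the minimax estimator is typically Bayes with respect to a finitely supported prior (Ghosh, 1964; Kempthorne, 1987). The number of support points measures how complicated the exact solution is, since it fixes the dimension of the optimization problem to be solved. Marchand and Strawderman (2004) survey the subject.

For short intervals, two points usually suffice. This was shown by Casella and Strawderman (1981) for a normal mean and by DasGupta (1985) much more generally. Explicit conditions for count data were given by: (i) Johnstone and MacGibbon (1992) for the Poisson model with a scaled loss, (ii) Marchand and MacGibbon (2000) for the Binomial model, and (iii) Marchand and Parsian (2006) for a large class of discrete models which degenerate at θ = 0. The last paper is our starting point. It treats θ ∈ [0, m] under squared error loss by exploiting the alternating signs of the derivatives of $P_\theta(X=0)$, and it covers Negative Binomial models and other Poisson mixtures. But for n Negative Binomial observations with mean θ, its necessary condition rules out the boundary prior once m > 4/(3n). It leaves open what happens for larger m.

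Known results suggest that ever more points should be needed. For a normal mean in [−m, m], Barletta and Dytso (2026) obtain a lower bound of order $m\sqrt{\log m}$. For priors maximizing mutual information, Abbott and Machta (2019) predicted that the number of points grows as the 4/3 power of the Fisher length of the interval. This has now been proved for the normal and Poisson models (Fan et al., 2026a,b, and references therein). The Fisher length of [0, m] also tends to infinity in the Negative Binomial model. Upper bounds free of the parameter set are available for finite sample spaces (Dytso et al., 2022), but these do not apply here.

We show that, under squared error loss, the number of points nevertheless stays bounded. For each Negative Binomial model with known index, Theorem 1 gives a finite $N^*$ such that, **on every interval [a, m], every least favourable prior has at most $N^*$ support points**. The theorem covers a class of Gamma-type Poisson mixtures whose mixing laws are weakly dense among all mixing laws. The observations need not be independent or identically distributed.

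Counting the maxima of a risk function as zeros of an analytic function is a standard device (see Dytso et al., 2020, for its use in information theory). Here it controls only the points with θ/m bounded away from 0. The difficulty is that further points might occupy any of the scales between 0 and m. We bound their number by using the complete monotonicity in x of the normalized marginal probabilities. Section 2 describes the models. Section 3 gives the proof, followed by consequences and by examples showing that both the model and the loss matter.

## 2. Preliminaries

We observe $X=(X_1,\dots,X_n)$, with values in $\{0,1,\dots\}^n$, and estimate θ ∈ [a, m], where 0 ≤ a < m. The loss is squared error unless stated otherwise. For nonnegative vectors we write $|x|=\sum x_i$ and $q^x=\prod q_i^{x_i}$, with $0^0=1$. Inequalities between vectors are componentwise, and $e_i$ is the ith unit vector.

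### 2.1. Distributional assumptions

**Definition 1.** The class $\mathcal G$ consists of the models in which, given Z, the $X_i$'s are independent Poisson($\theta Z_i$), θ ≥ 0, with $Z_i=W_iG_i$. Here the $G_i$'s are independent Gamma($\alpha_i$, 1) with $\alpha_i>0$, and $W=(W_1,\dots,W_n)$ is independent of the $G_i$'s and takes its values in a compact subset of $(0,\infty)^n$. The $\alpha_i$'s and the law Q of W are known.

After multiplying θ by a constant, we may assume that $W\in[1/K,1]^n$ for some K ≥ 1. We set $\alpha_+=\sum\alpha_i$. The probability function of X is

$$p_\theta(x)=E\prod_{i=1}^n f(x_i;\alpha_i,\theta W_i),\qquad f(x;\alpha,v)=\frac{\Gamma(\alpha+x)}{\Gamma(\alpha)\,x!}\,\frac{v^x}{(1+v)^{\alpha+x}}.\tag{1}$$

**Example 1.** (a) Independent Negative Binomial observations with mean θ and index α correspond to $\alpha_i=\alpha$ and $W_i=1/\alpha$. Unequal known indices and exposures are covered by other constant vectors W.

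(b) Let each $Z_i$ be a finite sum $\sum_j c_{ij}G_{ij}$ of independent Gamma variables of unit scale, with $c_{ij}>0$. The sum $G_i=\sum_jG_{ij}$ is independent of the ratios $G_{ij}/G_i$, so the model is in $\mathcal G$. See Bondesson (1992) for such mixing laws.

(c) Let Z′ be any positive random vector. Truncate its coordinates to [1/j, j], let W be the result divided by j, and take $\alpha_i=j$. Then Z converges in law to Z′ as j → ∞. Hence the mixing laws of Definition 1 are weakly dense.

### 2.2. Minimaxity

Let B(π) denote the Bayes risk of a prior π, and call π least favourable if it maximizes B. The next lemma is classical (e.g., Kempthorne, 1987). We include the argument because it is used again at the end of Section 3.

**Lemma 1.** *Suppose that, for each x in a countable sample space, $p_\theta(x)$ is continuous on [a, m] and positive for θ > 0. Then a least favourable prior exists. For any such prior π, the Bayes estimator $\delta_\pi$ is the unique minimax estimator, and its risk attains its maximum over [a, m] at every support point of π.*

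**Proof.** As an infimum of weakly continuous functionals, B attains its maximum at some π. This maximum is positive, so π is not concentrated at 0 and each x has positive marginal probability.

Fix θ ∈ [a, m]. Let $\delta_\eta$ be Bayes for the mixture of π and the unit mass at θ, with weights 1 − η and η. Then
$$B(\pi)\ge(1-\eta)B(\pi)+\eta R(\theta,\delta_\eta),$$
where R denotes risk. As η → 0, $\delta_\eta\to\delta_\pi$ pointwise and boundedly, so $R(\theta,\delta_\pi)\le B(\pi)$. Thus $\delta_\pi$ is minimax, and by continuity equality holds on the support of π. Any minimax estimator is Bayes for π and so equals $\delta_\pi$. □

**Definition 2.** N(a, m) is the number of points of [a, m] at which the risk of the minimax estimator attains its maximum over [a, m].

By Lemma 1, N(a, m) bounds the size of the support of every least favourable prior.

For a model in $\mathcal G$, we work with s = θ/m and set ε = 1/m. Let π be a least favourable prior for s, and let δ(x) ∈ [0, 1] be the posterior mean of s. Put
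$$R(s)=E_s(\delta(X)-s)^2\quad(s\ge0),\qquad r=\max_{a/m\le s\le1}R(s)\le1 .$$
Conditioning on Z gives
$$E_s(\varepsilon X_i-sZ_i)^2=\varepsilon s\,EZ_i.\tag{2}$$

Let $\nu_x$ be the posterior law of (s, W) given X = x, and write $\nu=\nu_0$. Define the following functions of (s, w):
$$\tau=\frac1{\varepsilon+s},\qquad t_i=\frac1{\varepsilon+sw_i},\qquad q_i=1-\varepsilon t_i\in[0,1).$$
They satisfy $\tau\le t_i\le K\tau$ and $s\tau\le1$. By (1), $\nu(ds,dw)$ is proportional to $\prod_i t_i^{\alpha_i}\,\pi(ds)Q(dw)$, and
$$d\nu_x=\frac{q^x\,d\nu}{M(x)},\qquad \delta(x)=\frac{A(x)}{M(x)},\qquad M(x)=\int q^x\,d\nu,\qquad A(x)=\int sq^x\,d\nu.\tag{3}$$

Finally, let $b_k(x)=\int\tau^k\,d\nu_x$ and $D_ig(x)=m\{g(x)-g(x+e_i)\}$. For a multi-index β we have $D^\beta q^x=t^\beta q^x$. In particular M is completely monotone: each $D^\beta M$ is nonnegative and nonincreasing.

## 3. Main results

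The proof of Theorem 1 has three parts.

(i) If N(a, m) were unbounded, the maxima of R would have to accumulate at s = 0 (Lemma 2).

(ii) Near 0, the dominant contribution of small support points to each derivative of R has a fixed sign. A single zero of that derivative therefore bounds the contribution. This produces a limiting risk function which is constant to infinite order at 0 (Lemmas 3–7).

(iii) No such limiting risk function exists (Lemma 8).

A model in $\mathcal G$ is fixed until the end of the proof.

**Lemma 2.** (a) *For each h > 0, the number of solutions of R(s) = r in [h, 1] is bounded uniformly in a and m.*

(b) *For each $\bar m<\infty$, the number of solutions in [0, 1] is bounded uniformly in a and $m\le\bar m$.*

**Proof.** For complex v with Re v > −1/2,
$$\sum_x|f(x;\alpha,v)|=(|1+v|-|v|)^{-\alpha}.$$
If Re v > 0, then $|1+v|\ge|v|+\cos(\arg v)$. By (1), R therefore extends analytically to Re s > 0, with
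$$|R(s)|\le(1+|s|)^2\{\cos(\arg s)\}^{-\alpha_+}.$$
If Re v > −1/4, then
$$|1+v|-|v|=\frac{1+2\operatorname{Re}v}{|1+v|+|v|}\ge\frac1{2+4|v|}.$$
So, for $m\le\bar m$, the functions R are analytic and locally uniformly bounded on $\operatorname{Re}s>-1/(4\bar m)$.

In both cases the functions R − r form a normal family. No limit function vanishes identically, because R(3) − r ≥ 3. Hurwitz's theorem gives both assertions. □

Suppose now that N(a, m) → ∞ along some sequence of intervals. **Lemmas 3–7 refer to such a sequence**, whose index we suppress. By Lemma 2, m → ∞. Moreover, if $z_1<z_2<\cdots$ are the solutions of R(s) = r in [a/m, 1], then
$$z_j\to0\quad\text{for every fixed }j.\tag{4}$$
In particular a/m → 0. Limits below are taken along the sequence, and inequalities hold for all sufficiently late terms. Constants C may depend on the model, the sequence and an integer k, but not on the term of the sequence or on x.

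Passing to a subsequence, assume that $r\to\sigma^2$, with σ ≥ 0. By (1), $p_{m/2}\le2^{\alpha_+}p_m$, so that
$$R(1/2)+2^{\alpha_+}R(1)\ge E_{1/2}\{(\delta(X)-1/2)^2+(\delta(X)-1)^2\}\ge1/8.$$
Hence σ > 0.

**Lemma 3.** *The laws of τ under ν are tight.*

**Proof.** For y ≥ x we have $1-q^{y-x}\le\varepsilon\sum_i(y_i-x_i)t_i$ and $st_i\le K$. Hence $A(y)\ge A(x)-K\varepsilon|y-x|M(x)$. Since M(y) ≤ M(x) and δ ≥ 0, this yields
$$\delta(y)\ge\{\delta(x)-K\varepsilon|y-x|\}\frac{M(x)}{M(y)}\quad\text{and}\quad\delta(y)\ge\delta(x)-K\varepsilon|y-x|.\tag{5}$$

We first show that for each η > 0 there is h ∈ (0, η) such that
$$\delta(x)\le\sigma+\eta\quad\text{whenever }|x|\le hm.\tag{6}$$
Fix s ∈ (0, 1) and h > 0, and let |x| ≤ hm. On the event $\mathcal E=\{\min_iX_i\ge hm\}$, (5) gives $\delta(x)\le\delta(X)+K\varepsilon|X|$. Taking $L^2(P_s)$ norms and using R(s) ≤ r, we obtain
$$\delta(x)P_s(\mathcal E)^{1/2}\le\sqrt r+s+K\{E_s(\varepsilon|X|)^2\}^{1/2}.$$
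By (2), the right side tends to $\sigma+s+Ks(E|Z|^2)^{1/2}$, while $\liminf P_s(\mathcal E)\ge P(s\min_iZ_i>h)$. Choosing first s and then h small proves (6).

Next we show that
$$\liminf\delta(0)\ge\sigma.\tag{7}$$
Under $s=z_1$, we have ε|X| → 0 in probability, and $E\delta(X)^2\to\sigma^2$ because $R(z_1)=r$. Together with (6), this forces δ(X) → σ in probability.

Fix c ∈ (0, 1/K). The event $\{|X|\le c(1+mz_1)\}$ has $P_{z_1}$-probability bounded away from 0. Indeed, along a subsequence where $mz_1$ is bounded, we can use $P_{z_1}(X=0)\ge(1+mz_1)^{-\alpha_+}$. Along one where $mz_1\to\infty$, we have $|X|/(mz_1)\to|Z|$ in probability, and P(|Z| < c) > 0. So there are points x with $|x|\le c(1+mz_1)$ and δ(x) → σ.

The prior is supported in $[z_1,1]$. At these points x, therefore, ν-almost surely
$$q^x\ge1-\frac{K|x|}{1+mz_1}\ge1-cK.$$
Hence $\delta(x)\le A(0)/M(x)\le\delta(0)/(1-cK)$. Letting c → 0 proves (7).

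Finally, apply (5) with x = 0 and $y=\lfloor hm\rfloor e_1$. By (6) and (7),
$$\liminf M(y)\ge(\sigma-K\eta)/(\sigma+\eta).$$
On the other hand,
$$M(y)\le\int e^{-h\tau/2}\,d\nu\le1-(1-e^{-1})\,\nu(\tau>2/h).$$
Since η is arbitrary, the result follows. □

**Lemma 4.** (a) *$\nu_x(\tau>T)\to0$ as T → ∞, uniformly in x and along the sequence.*

(b) *There is $c_0\in(0,1]$ such that $\delta(x)\ge c_0$ for all x.*

(c) *For each fixed k, we have M(x+β) ≥ M(x)/4 whenever |β| ≤ k, and*
$$b_k(y)\le2b_k(x)+C\quad\text{whenever }y\ge x.\tag{8}$$

**Proof.** Suppose that $\nu_x(\tau\le T)\ge1/2$ and y ≥ x. Since $\tau\le t_i\le K\tau$, each value of $q^{y-x}$ on {τ ≥ KT} is at most each of its values on {τ ≤ T}. As $d\nu_y$ is proportional to $q^{y-x}d\nu_x$, it follows that
$$\nu_y\le2\nu_x\quad\text{on }\{\tau\ge KT\}.\tag{9}$$
Taking x = 0 and using Lemma 3 proves (a).

We may now fix T with $\nu_x(\tau\le T)\ge1/2$ for all x. Then (9) gives (8), with $C=(KT)^k$. Also δ(x) ≥ (1/T − ε)/2, which gives (b). Lastly,
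$$M(x+\beta)/M(x)=\int q^\beta d\nu_x\ge\tfrac12(1-\varepsilon KT)^k\ge\tfrac14.\qquad\square$$

The next lemma identifies the dominant term in the differences of δ. For |β| = k, set
$$\rho_\beta(x)=D^\beta M(x)/M(x+\beta).$$
By (3) and Lemma 4(c),
$$b_k(x)\le\rho_\beta(x)\le4K^kb_k(x).\tag{10}$$

**Lemma 5.** *For each k ≥ 1 and η ∈ (0, 1), there is a constant $C_\eta$ such that, for all x and |β| = k,*
$$|D^\beta\delta(x)+\delta(x)\rho_\beta(x)|\le\eta b_k(x)+C_\eta,$$
$$|D^\beta(\delta^2)(x)+\{\delta(x)+\delta(x+\beta)\}\delta(x)\rho_\beta(x)|\le\eta b_k(x)+C_\eta.$$

**Proof.** In this proof, C does not depend on η. For 1 ≤ j < k, Hölder's inequality gives
$$b_j(x)\le T^j+\nu_x(\tau>T)^{1-j/k}\,b_k(x)^{j/k}.$$
Choose T by Lemma 4(a), and then a large constant H = H(η) ≥ 1, so that $L(x)=\{b_k(x)+H\}^{1/k}$ satisfies
$$1\le\eta L(x),\qquad b_j(x)\le\eta L(x)^j\quad(1\le j<k).$$
By (8), L(y) ≤ CL(x) for y ≥ x. Using $t_i\le K\tau$ and sτ ≤ 1, we get
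$$0\le D^\beta A(x)\le K^{|\beta|}b_{|\beta|-1}(x)M(x)\le C\eta L(x)^{|\beta|}M(x)\qquad(1\le|\beta|\le k),$$
$$0\le D^\beta M(y)\le D^\beta M(x)\le C\eta L(x)^{|\beta|}M(x)\qquad(1\le|\beta|<k,\ y\ge x).$$

Leibniz's rule for differences, applied to A = δM, reads
$$D^\beta A(x)=\sum_{\kappa\le\beta}\binom\beta\kappa D^\kappa\delta(x)\,D^{\beta-\kappa}M(x+\kappa).\tag{11}$$
The term κ = β is $D^\beta\delta(x)M(x+\beta)$, and M(x+β) ≥ M(x)/4. Solving for this term and using induction on |β| gives
$$|D^\beta\delta(x)|\le C\eta L(x)^{|\beta|}\qquad(1\le|\beta|<k).$$
For |β| = k, the same estimates apply to every other term of (11) except the one with κ = 0. Hence
$$|D^\beta\delta(x)+\delta(x)\rho_\beta(x)|\le C\eta L(x)^k.$$

In Leibniz's rule for $\delta^2$, the terms κ = 0 and κ = β add up to $\{\delta(x)+\delta(x+\beta)\}D^\beta\delta(x)$. Each remaining term is at most $C\eta^2L(x)^k$ in absolute value. Since $L^k=b_k+H$, replacing η by a small multiple of η completes the proof. □

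**Lemma 6.** *Let $\mu_k(s)=E_s\{|Z|^kb_k(X)\}$. For each k ≥ 1, there are points $\xi_k\in[z_{k^2},z_{k^2+k}]$ such that*
$$\mu_k(s)\le C\quad\text{and}\quad|R^{(k)}(s)|\le C\qquad\text{for }\xi_k\le s\le c_0/2.$$

**Proof.** For bounded g, differentiating the Poisson probabilities conditionally on Z gives
$$\Big(-\frac d{ds}\Big)^kE_sg(X)=E_s\{(Z\cdot D)^kg(X)\},\qquad(Z\cdot D)^k=\sum_{|\beta|=k}\frac{k!}{\beta!}Z^\beta D^\beta.$$
This is legitimate because Z has all its moments. The coefficients in the last sum are nonnegative and add up to $|Z|^k$. Expanding $R(s)=E_s\delta^2-2sE_s\delta+s^2$, we obtain
$$(-1)^kR^{(k)}(s)=E_s\{(Z\cdot D)^k(\delta^2-2s\delta)(X)\}+2kE_s\{(Z\cdot D)^{k-1}\delta(X)\}+(-1)^k(s^2)^{(k)}.$$

Let $0\le s\le c_0/2$. By Lemma 4(b),
$$c_0^2\le\{\delta(x)+\delta(x+\beta)-2s\}\delta(x)\le2.$$
Apply (10) and Lemma 5, with $\eta=c_0^2/4$, to the first expectation. The second is at most $C\{1+\mu_{k-1}(s)\}$ in absolute value, by the same results at order k − 1 (or trivially if k = 1). Therefore
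$$\tfrac12c_0^2\mu_k(s)-C\{1+\mu_{k-1}(s)\}\le(-1)^{k+1}R^{(k)}(s)\le C\{1+\mu_{k-1}(s)+\mu_k(s)\}.\tag{12}$$
Given Z, the vector X is stochastically increasing in s. So (8) implies
$$\mu_k(s')\le2\mu_k(s)+C\qquad(s'\ge s).\tag{13}$$

By Rolle's theorem, $R^{(k)}$ vanishes at some $\xi_k\in[z_{k^2},z_{k^2+k}]$. These points increase with k, and each tends to 0 by (4). We now use induction, starting from $\mu_0=1$ and $\xi_0=0$. If $\mu_{k-1}$ is bounded on $[\xi_{k-1},c_0/2]$, the left inequality of (12) at $s=\xi_k$ bounds $\mu_k(\xi_k)$. Then (13) bounds $\mu_k$ on $[\xi_k,c_0/2]$, and (12) bounds $|R^{(k)}|$ there. □

To describe the limit, let U ≥ 1 and $V\in[1,K]^n$ be independent. For $y\in[0,\infty)^n$ and s ≥ 0, set
$$\delta_\infty(y)=\frac{E(U^{-1}e^{-UV\cdot y})}{E(e^{-UV\cdot y})},\qquad R_\infty(s)=E\{\delta_\infty(sZ)-s\}^2.\tag{14}$$

**Lemma 7.** *There exist U and V as above such that U has all its moments and, for every k, $R_\infty(s)-\sigma^2=O(s^k)$ as s ↓ 0.*

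**Proof.** Pass to a subsequence along which the law of s under ν converges weakly. By Lemma 3, the limit has no mass at 0. Let U have the law of 1/s under this limit.

Under ν, the conditional law of w given s > 0 is proportional to $\prod_i(\varepsilon/s+w_i)^{-\alpha_i}Q(dw)$. It converges to the law proportional to $\prod_iw_i^{-\alpha_i}Q(dw)$, uniformly for s bounded away from 0. Let V be independent of U, and distributed as $(1/w_1,\dots,1/w_n)$ under the latter law.

If εx → y, then $q^x\to\exp\{-\sum_iy_i/(sw_i)\}$ uniformly for s bounded away from 0. By (3) and Lemma 3, $\delta(x)\to\delta_\infty(y)$. With (2), this gives $R(s)\to R_\infty(s)$ for each s > 0.

Under $s=\xi_k$ we have ε|X| → 0 in probability. Since $\mu_k(\xi_k)\le C$ and $E|Z|^k>0$, there are points x with εx → 0 along which $b_k(x)$ is bounded. At these points $\int\min(\tau,T)^kq^xd\nu\le C$, with C free of T. Taking the limit and then letting T → ∞ shows that $EU^k<\infty$.

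Finally, R − r vanishes at the k points $z_j$ with $k^2+k\le j<k^2+2k$, all of which lie in $[\xi_k,c_0/2]$. By Lemma 6 and the remainder formula for polynomial interpolation,
$$|R(s)-r|\le C\prod_j|s-z_j|$$
on that interval. By (4), the limit satisfies $|R_\infty(s)-\sigma^2|\le Cs^k$ for $0<s\le c_0/2$. □

The last lemma does not involve the sequence. Its proof uses Cauchy's method of majorants, followed by an unbiased estimator of risk of the kind developed by Hudson (1978) and Berger (1980).

**Lemma 8.** *If U in (14) has all its moments, there is no constant $r_0$ such that $R_\infty(s)-r_0=O(s^k)$ as s ↓ 0 for every k.*

**Proof.** Suppose that there is one. We first show that U has an exponential moment.

The function $\delta_\infty$ is bounded, and infinitely differentiable on the closed orthant. It therefore differs from its Taylor polynomial of degree k at 0 by at most $C|y|^{k+1}$ on the whole orthant, and likewise for $\delta_\infty^2$. Hence $R_\infty$ has an asymptotic expansion at 0, obtained by taking expectations in the formal Taylor series.

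Put ζ = −s and
$$d=EU^{-1}\in(0,1],\qquad\lambda_j=\frac{EU^j}{j!},\qquad\Lambda=\sum_{j\ge1}\lambda_j\zeta^j,\qquad g_j(z)=E(V\cdot z)^j.$$
For z ≥ 0, the formal series of $\delta_\infty(sz)$ is $(d+A_1)/(1+M_1)$, where
$$M_1=\sum_{j\ge1}g_j(z)\lambda_j\zeta^j,\qquad A_1=\sum_{j\ge1}g_j(z)\frac{\lambda_{j-1}}j\zeta^j.$$
Write $\sum a_j(z)\zeta^j\preceq\sum\hat a_j\zeta^j$ if $|a_j(z)|\le g_j(z)\hat a_j$ for all j and all z ≥ 0. Hölder's inequality gives $g_ig_j\le g_{i+j}$, so this relation is preserved by sums and products. We have $M_1\preceq\Lambda$ and $A_1\preceq\zeta(1+\Lambda)$. Expanding in powers of $A_1$ and $M_1$ gives
$$\delta_\infty(sz)\preceq F:=\frac{1+\zeta(1+\Lambda)}{1-\Lambda},\qquad\delta_\infty(sz)^2-d^2+2d^2M_1\preceq F^2-1-2\Lambda.$$

Let $\bar g_k=Eg_k(Z)\in(0,\infty)$. By assumption, the coefficient of $\zeta^k$ in
$$R_\infty=E\delta_\infty(sZ)^2+2\zeta E\delta_\infty(sZ)+\zeta^2$$
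vanishes for every k ≥ 1. With $[\zeta^k]$ denoting a coefficient, it follows that
$$2d^2\bar g_k\lambda_k\le\bar g_k[\zeta^k](F^2-1-2\Lambda)+2\bar g_{k-1}[\zeta^{k-1}]F+1_{\{k=2\}}.$$
Since $\bar g_1\bar g_{k-1}\le\bar g_k$, we obtain $\lambda_k\le[\zeta^k]\Phi(\zeta,\Lambda)$, where
$$\Phi(\zeta,\Lambda)=\frac1{2d^2}\Big\{F^2-1-2\Lambda+\frac{2\zeta F}{\bar g_1}+\frac{\zeta^2}{\bar g_1^2}\Big\}.$$

As a function of two variables, Φ is analytic near the origin, has nonnegative coefficients, and satisfies $\Phi(0,\Lambda)=O(\Lambda^2)$. So $[\zeta^k]\Phi(\zeta,\Lambda)$ is a polynomial with nonnegative coefficients in $\lambda_1,\dots,\lambda_{k-1}$ only. The implicit function theorem provides an analytic solution of $\hat\Lambda=\Phi(\zeta,\hat\Lambda)$ with $\hat\Lambda(0)=0$. By induction, its coefficients dominate the $\lambda_k$'s. Hence $Ee^{cU}<\infty$ for some c > 0.

It follows that $\delta_\infty$ is real analytic in a neighbourhood of the closed orthant. Let $G=\sum G_i$. This variable is Gamma($\alpha_+$, 1) and is independent of the bounded vector Z/G. The functions
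$$\varphi_j(u)=E\{\delta_\infty(uZ/G)^j\},\qquad j=1,2,$$
are real analytic in a neighbourhood of [0, ∞). So is
$$\psi(u)=\varphi_2(u)-2u\int_0^1v^{\alpha_+-1}\varphi_1(uv)\,dv+\frac{u^2}{\alpha_+(\alpha_++1)}-r_0.$$

Let G′ be Gamma($\alpha_++1$, 1). Then $E\{Gg(G)\}=\alpha_+Eg(G')$ for bounded g, and the product of G′ with an independent Beta($\alpha_+$, 1) variable has the law of G. Since also $EG^2=\alpha_+(\alpha_++1)$, we get
$$E\psi(sG)=E\varphi_2(sG)-2sE\varphi_1(sG)+s^2-r_0=R_\infty(s)-r_0.$$

Now $0\le\varphi_j\le1$ on [0, ∞), so ψ(u) → ∞ as u → ∞. Being analytic and not identically zero, ψ has a first nonzero Taylor term $cu^j$ at 0. As $|\psi(u)|\le C(1+u^2)$, dominated convergence gives
$$s^{-j}\{R_\infty(s)-r_0\}\to c\,EG^j\ne0\qquad(s\downarrow0),$$
a contradiction. □

**Theorem 1.** *For squared error loss and each model in $\mathcal G$, there is a finite $N^*$, depending only on the model, such that for all 0 ≤ a < m:*

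(a) *The risk of the minimax estimator attains its maximum over [a, m] at no more than $N^*$ points. In particular, every least favourable prior has at most $N^*$ support points.*

(b) *The minimax estimator of θ is*
$$\frac{\sum_{j=1}^{N^*}\pi_j\theta_j\,p_{\theta_j}(X)}{\sum_{j=1}^{N^*}\pi_j\,p_{\theta_j}(X)},$$
*where the points $\theta_j\in[a,m]$ and the weights $\pi_j\ge0$ form any maximizer of the Bayes risk among priors with at most $N^*$ support points.*

**Proof.** If N(a, m) were unbounded, Lemma 7 would contradict Lemma 8. This and Lemma 1 prove (a), with $N^*=\sup N(a,m)$. By (a), the maximizers in (b) exist and are least favourable, so Lemma 1 gives (b). □

We turn to consequences and limitations of Theorem 1. Let $N^*(\alpha)$ denote the supremum of N(a, m) for one observation with probability function $f(x;\alpha,\theta)$.

**Corollary 1.** *Under squared error loss, and for every interval [a, m]:*

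(a) *If $X_1,\dots,X_n$ are independent Negative Binomial with mean θ and known index α, every least favourable prior has at most $N^*(n\alpha)$ support points.*

(b) *If $X_1,\dots,X_n$ are independent Poisson(λ) given λ, and λ is Gamma with known shape α and scale θ, every least favourable prior has at most $N^*(\alpha)$ support points, whatever the value of n.*

**Proof.** The total |X| is sufficient. Its probability function is $f(\cdot\,;n\alpha,\theta/\alpha)$ in (a) and $f(\cdot\,;\alpha,n\theta)$ in (b). □

These are the models of Corollaries 2 and 4 of Marchand and Parsian (2006). The following lower bound shows that $N^*(\alpha)$ must depend on α, and that the Poisson model behaves differently.

**Lemma 9.** *Let a scalar X have a power series distribution $a_x\gamma^x/c(\gamma)$, with $a_0>0$, parametrized by its mean θ ∈ [0, m]. Suppose that its variance is at most $v^2$ on [0, m]. Under squared error loss, every least favourable prior has at least $\lfloor m/(18v)\rfloor$ support points.*

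**Proof.** Let ℓ = 18v. It suffices to show that the support meets every open interval (u, u+ℓ) ⊂ [0, m]. Suppose that it misses one.

Extend the Bayes estimator δ of θ to real x > 0 through the posterior proportional to $\gamma^xc(\gamma)^{-1}\pi(d\theta)$. Since $d\theta/d\log\gamma=\operatorname{Var}_\theta X\le v^2$,
$$\delta'(x)=\operatorname{Cov}(\theta,\log\gamma\mid x)\ge v^{-2}\operatorname{Var}(\theta\mid x)\ge v^{-2}\{\delta(x)-u\}\{u+\ell-\delta(x)\}.$$
The last inequality holds because (θ − u)(θ − u − ℓ) ≥ 0 on the support. Thus δ is nondecreasing, and $\delta'\ge3\ell^2/(16v^2)$ wherever δ lies in J = [u + ℓ/4, u + 3ℓ/4].

Comparison with the estimator X shows that the minimax risk is at most $v^2$. Let $\theta_\pm=u+\ell/2\pm\ell/8$. Under $\theta_\pm$, Chebyshev's inequality gives
$$P(|\delta(X)-\theta_\pm|>\ell/8)+P(|X-\theta_\pm|>\ell/16)\le320/324<1.$$
So there are positive $x_\pm$ with $\delta(x_\pm)\in J$ and $x_+-x_-\ge\ell/8$. It follows that
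$$\ell/2\ge\delta(x_+)-\delta(x_-)\ge3\ell^3/(128v^2),$$
which is false for ℓ = 18v. □

**Example 2** (*Poisson and Negative Binomial*). For n independent Poisson(θ) observations with θ ∈ [0, m], Lemma 9 applied to the total gives at least $\lfloor\sqrt{nm}/18\rfloor$ support points. For one Negative Binomial observation with mean θ ∈ [0, m] and index α, take $v^2=m+m^2/\alpha$ and let m → ∞. Together with Theorem 1, this gives
$$\sqrt\alpha/18-1\le N^*(\alpha)<\infty.$$

Next we relate Poisson mixtures to the scale model in which Y = sZ is observed directly.

**Lemma 10.** *Let Z be any positive random vector with finite mean, and let the $X_i$'s be independent Poisson($\theta Z_i$) given Z, with θ ∈ [0, m]. As m → ∞, every weak limit point of least favourable priors for s = θ/m is least favourable for estimating s ∈ [0, 1] from Y = sZ.*

**Proof.** Let $B_m$ and $B_\infty$ be the Bayes risks for s based on X and on Y. Since X can be generated from Y, we have $B_m\ge B_\infty$.

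Let least favourable priors $\pi_m$ converge to π along a subsequence. For continuous $g:[0,\infty)^n\to[0,1]$, (2) shows that the risk of g(εX) converges to that of g(Y), uniformly in s ∈ [0, 1]. The latter risk is continuous in s. Hence
$$\sup B_\infty\le\limsup B_m(\pi_m)\le\int E\{g(sZ)-s\}^2\,\pi(ds).$$
Such functions g approximate the Bayes estimator in mean square, so the infimum of the right side over g is $B_\infty(\pi)$. □

Bounded scale parameters have been studied by Eichenauer-Herrmann and Fieger (1989) and, under invariant loss, by van Eeden and Zidek (1999). On (0, m], analyticity of the risk does not by itself exclude support points accumulating at 0.

**Corollary 2.** *Let Y = θZ, with Z as in Definition 1 and θ ∈ (0, m]. Under squared error loss, there is a least favourable prior with at most $N^*$ support points, and its Bayes estimator is minimax. This includes a Gamma scale parameter with known shape and a normal variance with known mean.*

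**Proof.** By scaling, take m = 1. Theorem 1 and Lemma 10 give a least favourable prior on [0, 1] with at most $N^*$ support points. It has no mass at 0: that value is identified without error, so removing it would increase the positive Bayes risk. For θ > 0, the density of Y is positive on $(0,\infty)^n$. The mixture argument in Lemma 1 therefore applies and gives minimaxity. □

The last two examples show that neither the mixing law nor the loss can be left arbitrary in Theorem 1.

**Example 3** (*Uniform mixing*). Let n = 1, let Z be uniform on (0, 1), and let θ ∈ [0, m]. Then the number of support points of a least favourable prior tends to infinity with m.

Otherwise, Lemma 10 gives a finitely supported least favourable prior for Y uniform on (0, s), s ≤ 1. As above, it has no mass at 0. It has at least two support points, and the largest is 1, since otherwise a dilation would increase the Bayes risk. The marginal density is thus positive on (0, 1). The argument of Lemma 1 then shows that each support point maximizes
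$$R(s)=s^{-1}\int_0^s\{\delta(y)-s\}^2dy$$
over (0, 1]. At the second largest support point $s_0$, the Bayes estimator jumps from some $d\in(s_0,1)$ to 1. So R′ jumps upward there, by $\{(1-s_0)^2-(d-s_0)^2\}/s_0$. This is impossible at an interior maximum.

**Example 4** (*Weighted loss*). Let X have probability function $f(x;\alpha,\theta)$, with θ ∈ [0, m], and take the loss $(d-\theta)^2/(1+\theta)^\omega$ with 0 < ω < 2. Then the number of support points again tends to infinity with m.

Up to a constant factor, the loss in terms of s is $\tau^\omega(d-s)^2$, and the proof of Lemma 1 is unchanged. For m ≥ 1, the minimax risk r is bounded above, as the estimator εX/α shows. It is bounded away from 0 by the two-point argument preceding Lemma 3.

Suppose that, along a sequence m → ∞, least favourable priors π have boundedly many support points. We may assume that they converge to a finitely supported $\pi_\infty$. The estimator 0 gives $r\le\int s^{2-\omega}d\pi$, so $\pi_\infty$ has a smallest positive support point h. The Bayes estimator δ(x) is the mean of s under the law proportional to $\tau^{\omega+\alpha}(1-\varepsilon\tau)^x\pi(ds)$. If εx → y > 0, this weight converges uniformly on [0, 1] to $s^{-\omega-\alpha}e^{-y/s}$, which is taken to be 0 at s = 0. Hence lim inf δ(x) ≥ h. By (2),
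$$\liminf r\ge s^{-\omega}(h-s)^2\qquad\text{for every }s\in(0,h).$$
Letting s → 0 contradicts the boundedness of r.

**Remark 1.** The proof of Theorem 1 gives no numerical value for $N^*$. The value of $N^*(1)$, for the geometric distribution, and the rate of growth of $N^*(\alpha)$ remain open.
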